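# The exact capacity of spherical separation centered at the barycenter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two sets of $m$ and $k$ points are drawn independently from the same atomless distribution and are sent to $\mathbb R^N$ by a feature map chosen in advance. We determine the least $N$ for which a sphere centered at the barycenter of the first set can separate it from the second with probability tending to one. If $k\to\infty$ and $k\le m^{1+o(1)}$, this dimension is $(c^*+o(1))\,m\ln k$, where

$$c^*=\min_{u>1}\frac{u^2}{u\ln u-u+1}\approx 6.177 .$$

The lower bound holds for every feature map, bounded or not, and for every choice of the radius.

It follows from a bound on all classifiers whose weight vector is a sum of one term per training point. For Hebb's rule, with two random classes of equal size, the same argument shows that no encoding in $\mathbb R^N$ separates more than $(1+o(1))N/(2\ln N)$ points with probability tending to one.

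**Keywords:** Classification, Spherical separation, Kernel methods, Storage capacity, Hebb's rule.

## 1 Introduction

The parameters of a classifier may be obtained by optimization, or they may be read directly from averages of the data. Averaging takes a single pass over the training set and is therefore attractive for large problems. It is natural to ask how much separating power it gives up, and whether a good representation of the data can recover the loss.

Astorino and Gaudioso [3] proposed an averaging method for separating two finite sets $\mathcal A$ and $\mathcal B$ by a sphere. Unlike Tax and Duin [14], they fix the center and optimize only the radius. In their experiments the center is the barycenter of $\mathcal A$ in a feature space, and several kernels are tried in order to compensate for this restriction. Our objective is to find what the *best possible* kernel of a given dimension achieves.

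We use the classical measure of separating power, the *capacity*, in which the labels are independent of the points. For an optimized hyperplane in $\mathbb R^N$ it is about $2N$ points, by Cover [8]; see [10], [13] for separation with a margin.

Rules based on averages have been studied for particular encodings. Hebb's rule with independent signs leads to the threshold $N/(2\ln N)$ of McEliece, Posner, Rodemich and Venkatesh [12]. Sparse patterns or labels are treated in [2], [4], [11]. In hyperdimensional computing, dimension $O(m\ln(1/\beta))$ is known to suffice for testing membership in a sum of $m$ random code vectors with error rate $\beta$ [7], [15].

These analyses leave open whether another encoding could do much better. The lower bound for membership testers in [6] counts bits, so it does not apply to real coordinates. The bounds of Welch [16] and Alon [1] control inner products, whereas the capacity depends on the far tails of their sums. To our knowledge, no sharp bound valid for all encodings was previously available.

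We prove such a bound. Suppose that $\mathcal A$ and $\mathcal B$ consist of $m$ and $k$ independent points with the same distribution. Allow a fraction $\beta\ge0$ of each set to be misclassified, and assume $L=\ln\min\{m,k,1/\beta\}\to\infty$. Success with probability tending to one requires

- $N\ge(c^*-o(1))\,mL$ for a sphere centered at the barycenter of $\mathcal A$;
- $N\ge(4-o(1))\,mL$ for Hebb's rule, when $m=k$;
- $N\ge(c^*-o(1))\,\frac{mk}{m+k}L$ for any rule whose weight vector is a sum of one term per training point.

For atomless distributions the second bound is sharp, and so is the first whenever $\min\{k,1/\beta\}\le m^{1+o(1)}$. The encodings that attain them are known ones. Our contribution is that no other encoding does better.

The proof combines the trace inequality behind [1], [16] with two standard probabilistic tools, a change of measure and a truncated second moment. The main difficulty is that, for an arbitrary kernel, errors at different points may be strongly dependent. We therefore construct the changes of measure one after another, each nearly orthogonal to its predecessors, and use the dimension bound to show that the construction can be continued.

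Section 2 introduces the class of rules, and section 3 states the results. The lower bound is proved in section 4 and the optimal kernels are given in section 5. Section 6 compares the choices of center.

We write $a^Tb$ for the Euclidean inner product and put

$$H(u)\stackrel{\triangle}{=}u\ln u-u+1\quad(u\ge0),\qquad c^*\stackrel{\triangle}{=}\min_{u>1}\frac{u^2}{H(u)} .$$

The minimum is attained at $u^*\approx4.92$. "With high probability" means with probability tending to one.

## 2 Separation by a fixed-center sphere

Let $\mathcal A=\{a_1,\dots,a_m\}$ and $\mathcal B=\{b_1,\dots,b_k\}$ lie in a measurable space $X$.

An *additive rule of dimension $N$* consists of three measurable maps $\phi_+,\phi_-,\psi:X\to\mathbb R^N$, chosen before the data are seen. Its weight vector and its score are

$$w=\sum_{i=1}^m\phi_+(a_i)+\sum_{l=1}^k\phi_-(b_l),\qquad S(x)=w^T\psi(x).$$

A point $x$ is assigned to $\mathcal A$ if $S(x)>t$, and to $\mathcal B$ otherwise. The threshold $t$ may depend on the data in any way.

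The rule is *one-class* if $\phi_-$ is constant. It is *Hebbian* if $m=k$ and $\phi_++\phi_-$ is constant. No relation between $\psi$ and $\phi_\pm$ is required, so indefinite and nonsymmetric kernels of finite rank are included.

**Proposition 2.1** *Let $\phi:X\to\mathbb R^N$, and let $\mu_{\mathcal A},\mu_{\mathcal B}$ be the barycenters of $\phi(\mathcal A),\phi(\mathcal B)$. Fix $z\in\mathbb R^N$ and $\alpha,\alpha'\in\mathbb R$. Classification by the interior of a sphere with center*

$$x_0=z+\alpha\mu_{\mathcal A}+\alpha'\mu_{\mathcal B}$$

*and arbitrary radius is an additive rule of dimension $N+1$. It is one-class if $\alpha'=0$, and Hebbian if $m=k$ and $\alpha'=-\alpha$.*

**Proof** Take

$$\psi=(\phi,\|\phi\|^2),\qquad \phi_+=\tfrac1m(2z+2\alpha\phi,\,-1),\qquad \phi_-=\tfrac1k(2\alpha'\phi,\,0).$$

Then $w=(2x_0,-1)$, and $\|\phi(x)-x_0\|<R$ is equivalent to $S(x)>\|x_0\|^2-R^2$. $\square$

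**Remark.** With a free center, dimension $2\min\{m,k\}$ suffices for any two disjoint sets of real numbers. Indeed, if $m\le k$, the polynomial $\prod_i(x-a_i)^2$ vanishes on $\mathcal A$ and is positive on $\mathcal B$. The images under $x\mapsto(x,\dots,x^{2m})$ are thus strictly linearly separable, and hence spherically separable by [3, Proposition 2.1]. The case $k<m$ is analogous.

## 3 The problem

Let all the $a_i$ and $b_l$ be independent, with a common distribution $P$. We consider sequences of problems in which $X$, $P$, $m$, $k$, the rule and a tolerance $\beta\ge0$ may all vary. We assume that

$$L\stackrel{\triangle}{=}\ln\min\{m,k,1/\beta\}\to\infty,$$

with the convention $1/0=\infty$.

The rule *succeeds* if, with high probability, some threshold misclassifies at most $\beta m$ points of $\mathcal A$ and at most $\beta k$ points of $\mathcal B$. Exact separation is the case $\beta=0$.

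**Theorem 3.1** *If an additive rule of dimension $N$ succeeds, then*

$$N\ge(c-o(1))\,\lambda L,$$

*where*

*i) $c=c^*$ and $\lambda=mk/(m+k)$ for an arbitrary rule;*

*ii) $c=c^*$ and $\lambda=m$ for a one-class rule;*

*iii) $c=8$ and $\lambda=m/2$ for a Hebbian rule.*

**Theorem 3.2** *Let $P$ be atomless.*

*i) Suppose that $\min\{k,1/\beta\}\le m^{1+o(1)}$. The least dimension of a feature space in which a sphere centered at $\mu_{\mathcal A}$ succeeds is $(c^*+o(1))\,mL$. If also $m=o(k)$, this dimension is asymptotically optimal among all additive rules.*

*ii) Suppose that $m=k$. The least dimension of a successful Hebbian rule is $(4+o(1))\,mL$.*

We first remove $\beta$ from the problem.

**Proposition 3.3** *Put $s=\lfloor e^L/L\rfloor$. If the rule succeeds, then with high probability*

$$\min_{i\le s}S(a_i)>\max_{l\le s}S(b_l). \tag{1}$$

**Proof** Randomly permuting the points within each class changes neither their joint distribution nor the function $S$. On the event of success, fix a suitable threshold and then permute. The probability that a misclassified point occupies one of the first $s$ positions in either class is at most $2s\beta\le2/L$. $\square$

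## 4 The lower bound

Assume (1), and put $\ell=\ln s=(1-o(1))L$. Write $m_+=m$ and $m_-=k$. Let $\Sigma=\{+\}$ in case ii) of Theorem 3.1, and $\Sigma=\{+,-\}$ in the other cases. Then

$$\frac1\lambda=\sum_{\sigma\in\Sigma}\frac1{m_\sigma},\qquad \lambda\ge \frac s2 .$$

Fix $\varepsilon\in(0,1/10)$. Constants $C$ and terms $o(1)$ may depend on $\varepsilon$, but they are uniform in the points and in the families of functions considered below. All statements concern sufficiently late terms of the sequence.

We begin by normalizing the rule. Since no moments are assumed, the normalization must be derived from (1).

**Lemma 4.1** *Let $Y_1,\dots,Y_q$ be independent with a common law, which may depend on $q\to\infty$. Suppose that their sum lies with high probability in a deterministic interval of length one. Then*

$$q\,\mathbb E\min\{(Y_1-Y_2)^2,1\}\to0 .$$

**Proof** Subtract an independent copy of the sum. The resulting laws are tight. Their limit points are symmetric, supported in $[-1,1]$, and infinitely divisible [9, XVII.1]. An infinitely divisible law with bounded support is a point mass [9, VI.3], so the difference tends to zero in probability.

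Let $\chi\ge0$ be the characteristic function of $Y_1-Y_2$. Then $\chi^q\to1$ uniformly on $[0,1]$, whence $q\int_0^1(1-\chi)\to0$. The conclusion follows from $1-(\sin y)/y\ge\frac17\min\{y^2,1\}$. $\square$

**Lemma 4.2** *There are numbers $\delta_0\to0$, disjoint sets $G_1,\dots,G_J\subseteq X$ with $J\le C$, and points $\bar x_j,\bar z_j$ with the following properties. The union $G$ of the $G_j$ has $P(G)\ge1-\varepsilon$. For $x\in G_j$, the quantities*

$$K_\sigma(z,x)\stackrel{\triangle}{=}(\phi_\sigma(z)-\phi_\sigma(\bar z_j))^T(\psi(x)-\psi(\bar x_j)),\qquad \Delta(x)\stackrel{\triangle}{=}K_+(x,x)-K_-(x,x)$$

*satisfy $\Delta(x)>0$ and*

$$\sum_\sigma m_\sigma\,\mathbb E_{z\sim P}\min\left\{\frac{K_\sigma(z,x)^2}{\Delta(x)^2},1\right\}\le\delta_0 . \tag{2}$$

**Proof** Put $D=\phi_+-\phi_-$. Let $w'$ be the weight vector without the terms of $a_1$ and $b_1$, and let $x,x'$ be independent with law $P$.

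Apply (1) once with $(a_1,b_1)=(x,x')$ and once with $(a_1,b_1)=(x',x)$. With high probability, $w'^T(\psi(x)-\psi(x'))$ lies in an open interval determined by $x,x'$, of length

$$\Lambda=(D(x)-D(x'))^T(\psi(x)-\psi(x')) .$$

Thus, outside a set of pairs $(x,x')$ of probability $o(1)$, we have $\Lambda>0$ and this event has conditional probability $1-o(1)$.

The contributions of the two classes to $w'$ are independent. Each of them, multiplied by $\psi(x)-\psi(x')$, is therefore concentrated in some interval of length $\Lambda$, and Lemma 4.1 applies. By Markov's inequality there is $\delta_0\to0$ such that a random triple $(x,x',z')$ satisfies, with high probability, $\Lambda>0$ and

$$\sum_\sigma m_\sigma\mathbb E_z\min\left\{\frac{[(\phi_\sigma(z)-\phi_\sigma(z'))^T(\psi(x)-\psi(x'))]^2}{\Lambda^2},1\right\}\le\frac{\delta_0}4 .$$

Call such a triple *favourable* if, in addition,

$$(D(x)-D(z'))^T(\psi(x)-\psi(x'))\ge\Lambda/2 .$$

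The left side and its image under the exchange of $x$ and $x'$ add up to $\Lambda$.

Let $U$ be any set with $P(U)>\varepsilon$, and condition both $x$ and $x'$ to lie in $U$. By symmetry, the triple is favourable with probability at least $1/2-o(1)$. We can therefore fix $(x',z')=(\bar x_j,\bar z_j)$ so that the favourable $x\in U$ form a set $G_j$ of measure at least $P(U)/3$. These points satisfy (2).

Start with $U=X$, remove $G_j$, and repeat until $P(U)\le\varepsilon$. This takes a bounded number of steps. $\square$

Put $n=\lfloor s^{1-\varepsilon}\rfloor$. The first $n$ points of each class are the *test points*, and the others form the *bulk*.

On $\Omega=X\times\Sigma$, let $\nu$ be the measure equal to $n_\sigma P$ on $X\times\{\sigma\}$, where $n_\sigma=m_\sigma-n$. A sample point $z$ of class $\sigma$ is identified with $\omega=(z,\sigma)$. In case ii) we have $K_-=0$, and the points of $\mathcal B$ are omitted from sums and products over the sample. For functions on $\Omega$, the symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\nu)$.

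For $x\in G$ define

$$Z_x(z,\sigma)=\frac{K_\sigma(z,x)}{\Delta(x)},\qquad \delta=\max\{\ell^{-1/4},\delta_0^{1/4}\}.$$

Clip $Z_x$ to $[-\delta,\delta]$ and write the result as $e_x+g_x$, where $e_x$ is constant on each class and $g_x$ has mean zero on each class. By (2),

$$\|g_x\|^2\le\delta_0,\qquad |g_x|\le2\delta,\qquad |e_x|\le s^{-1/2},\qquad \nu(|Z_x|>\delta)\le\delta_0^{1/2}. \tag{3}$$

The noise produced by the bulk at $x$ is

$$Y(x)\stackrel{\triangle}{=}\sum_{\omega\in\text{bulk}}(Z_x-e_x)(\omega).$$

For a test point $x\in G_j$ we have

$$S(x)-S(\bar x_j)=b(x)+\Delta(x)\big(\mathbf 1[x\text{ is in class }\mathcal A]+Y(x)+\rho\big). \tag{4}$$

Here

$$b(x)=\sum_{\sigma=\pm}m_\sigma\phi_\sigma(\bar z_j)^T(\psi(x)-\psi(\bar x_j))+K_-(x,x)+\Delta(x)\sum_{\sigma\in\Sigma}m_\sigma e_x(\cdot,\sigma)$$

depends only on $x$. The remainder $\rho$ differs by at most $s^{-1/2}$ from the sum of $Z_x-e_x$ over the other test points. By (3), it tends to zero in probability, uniformly in $x\in G$.

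A function $f$ on $\Omega$ is a *tilt* if it has mean zero on each class and

$$-1<f\le\ell^3,\qquad\|f\|^2\le\ell^4,\qquad\int H(1+f)\,d\nu\le(1-2\varepsilon)\ell . \tag{5}$$

Let $\mathbb P_f$ be the law of the bulk with likelihood ratio

$$W_f=\prod_{\omega\in\text{bulk}}(1+f(\omega)).$$

The next lemma converts events that are likely under nearly orthogonal tilts into an event that is likely under the original law.

**Lemma 4.3** *Let $f_i$, $i\in I$, be tilts with $|I|\ge n/C$ and $\langle f_i,f_j\rangle\le o(1)$ for $i\ne j$. Let $E_i$ be events depending on the bulk, with $\mathbb P_{f_i}(E_i)=1-o(1)$ uniformly in $i$. Then $\bigcup_iE_i$ holds with high probability under the original law.*

**Proof** Under $\mathbb P_f$, the variable $\ln W_f$ has mean $\int H(1+f)\,d\nu\le(1-2\varepsilon)\ell$. Its variance is at most

$$\int(1+f)\ln^2(1+f)\,d\nu\le C\ell\ln\ell,$$

because $u\ln^2u\le C\ln(2+u)H(u)$ for $u>0$. Hence $W_f\le s^{1-3\varepsilon/2}$ with $\mathbb P_f$-probability $1-o(1)$.

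Independence and the zero means give $\mathbb E\,W_{f_i}W_{f_j}\le\exp\langle f_i,f_j\rangle$. Thus

$$U=\frac1{|I|}\sum_{i\in I}W_{f_i}\mathbf 1\big[E_i,\ W_{f_i}\le s^{1-3\varepsilon/2}\big]$$

satisfies $\mathbb EU=1-o(1)$ and

$$\mathbb EU^2\le s^{1-3\varepsilon/2}/|I|+1+o(1)=1+o(1).$$

It follows that $\mathbb P(U>0)\ge(\mathbb EU)^2/\mathbb EU^2\to1$. $\square$

The constants $c^*$ and $8$ enter through an elementary inequality.

**Lemma 4.4** *There are continuous functions $\xi:[0,\infty)\to[0,\infty)$ and $\eta:[0,\infty)\to[0,1]$ such that*

$$(\xi(y)+\eta(y))^2\ge cy,\qquad \xi(y),\eta(y)\le4(y+\sqrt y),$$

*and $\xi(y)\ge y^{9/10}$ for large $y$. In cases i) and ii) they satisfy*

$$H(1+\xi(y))\le y,\qquad H(1-\eta(y))\le y .$$

*In case iii) they satisfy $H(1+\xi(y))+H(1-\eta(y))=2y$.*

**Proof** We use the identity

$$\frac{H(1+t)}{t^2}=\int_0^1\frac{1-r}{1+rt}\,dr . \tag{6}$$

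This ratio decreases for $t\ge-1$. It equals $1$ at $t=-1$ and $1/2$ at $t=0$. It is less than $0.62$ at $t=-0.5$, and less than $0.423$ at $t=0.6$.

In cases i) and ii), define $\xi,\eta$ by $H(1+\xi)=y$ and $H(1-\eta)=\min\{y,1\}$. There are three ranges of $y$.

- If $y\ge1$, then $u=\xi+\eta=1+\xi$ has $H(u)=y$, so $u^2\ge c^*y$.
- If $y\le H(1.6)$, then $\eta<0.5$, since $H(1.6)<H(0.5)$. By (6), $\xi+\eta\ge(1.41+1.27)\sqrt y$.
- If $H(1.6)<y<1$, then (6) gives $\xi+\eta\ge(1.53+1)\sqrt y$.

The last two bounds suffice because $c^*\le25/H(5)<2.5^2$.

In case iii), put $1+\xi=e^t$ and $1-\eta=e^{-t}$, where $t\ge0$ solves $y=t\sinh t-\cosh t+1$. The stated identity follows by substitution. The inequality $(\xi+\eta)^2\ge8y$ reads $\sinh^2t\ge2y$. Both sides vanish at $t=0$, and their derivatives satisfy $2\sinh t\cosh t\ge2t\cosh t$.

In all cases, the upper bounds follow from $H(1+t)\ge t^2/(2+2|t|)$, a consequence of (6). For $y\ge1$ we have $H(1+\xi)\ge y$, which gives the lower bound on $\xi$ for large $y$. $\square$

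We now come to the main step. In low dimension, many points admit two tilts whose combined effect on the noise exceeds the effect of the point's own label in (4). This remains true when the tilts must be nearly orthogonal to a given family.

**Lemma 4.5** *Suppose that*

$$N\le\frac{(1-\varepsilon)\,c\lambda\ell}{\Gamma},\qquad\Gamma\stackrel{\triangle}{=}8\varepsilon+\left(\frac{1+\varepsilon}{1-3\varepsilon}\right)^3. \tag{7}$$

*Let $\mathcal F$ be a family of at most $4n$ tilts. In case iii), assume that $\mathcal F$ is invariant under the exchange of the two classes. Then, for all $x$ in a subset of $G$ of probability at least $\varepsilon$, there are tilts $f^+,f^-$ and a number $\theta$ such that*

$$|\langle f^\pm,f\rangle|=o(1)\qquad\forall f\in\mathcal F, \tag{8}$$

$$\mathbb P_{f^+}\big(Y(x)>\theta+\tfrac\varepsilon4\big)=1-o(1),\qquad\mathbb P_{f^-}\big(1+Y(x)<\theta-\tfrac\varepsilon4\big)=1-o(1). \tag{9}$$

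*In case iii), exchanging the classes exchanges $f^+$ and $f^-$.*

**Proof**

*Step 1: removing the directions of $\mathcal F$.* Let

$$E=\Big\{\omega:\sum_{f\in\mathcal F}f(\omega)^2>s^{-\varepsilon/2}\Big\}.$$

By (5), $\nu(E)\le4\ell^4s^{1-\varepsilon/2}=o(s)$.

For a function $f$, let $\tilde f$ equal $f$ outside $E$ and zero on $E$. Let $V$ be spanned by the eigenfunctions of the operator $\sum_{f\in\mathcal F}\langle\tilde f,\cdot\rangle\tilde f$ whose eigenvalues are at least $s^{-\varepsilon/4}$. Then $\dim V\le4n$.

Every $v\in V$ is a combination of the $\tilde f$ whose coefficient vector has norm at most $s^{\varepsilon/8}\|v\|$. We use the combination of least norm to define $v$ at every point. By the Cauchy–Schwarz inequality,

$$\sup|v|\le s^{-\varepsilon/8}\|v\|\qquad\forall v\in V. \tag{10}$$

If $h$ vanishes on $E$ and is orthogonal to $V$, then

$$|\langle h,f\rangle|\le s^{-\varepsilon/8}\|h\|\qquad\forall f\in\mathcal F. \tag{11}$$

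Let $\Pi$ be the orthogonal projection onto $V$, and put

$$v_x=\Pi\tilde g_x,\qquad r_x=\tilde g_x-v_x .$$

By (3) and (10), $|e_x|+|v_x|=o(\delta)$ and $|r_x|\le3\delta$.

Set

$$\gamma=\frac1{c\ell}\left(\frac{1+\varepsilon}{1-3\varepsilon}\right)^2 .$$

Call $x\in G$ *quiet* if

$$\|r_x\|^2<\gamma\qquad\text{and}\qquad\nu\big(\{|Z_x|>\delta\}\setminus E\big)<\ell^{-21/20},$$

and *noisy* otherwise.

*Step 2: the noisy points have probability at least $\varepsilon$.* Suppose not. Let $X'$ consist of the quiet points $x$ such that $(x,\sigma)\notin E$ for all $\sigma\in\Sigma$. Since $\nu(E)=o(s)$, we have $P(X')\ge1-3\varepsilon$.

Draw $M=\lceil\lambda\ell/\varepsilon\rceil$ independent points $x_i$ from $P$ conditioned on $X'$, and form the matrices

$$Q_{ij}=\sum_{\sigma\in\Sigma}\sigma\,(Z_{x_i}-e_{x_i}-v_{x_i})(x_j,\sigma),\qquad Q'_{ij}=\sum_{\sigma\in\Sigma}\sigma\,r_{x_i}(x_j,\sigma).$$

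As a function of $x_j$, each row of $Q$ is a combination of a constant, the $N$ coordinates of $\sum_\sigma\sigma\phi_\sigma$, and functions $\sum_\sigma\sigma v(\cdot,\sigma)$ with $v\in V$. Therefore

$$\operatorname{rank}Q\le N+1+4n=N+o(\lambda).$$

By the definition of $\Delta$, all diagonal entries of $Q$ are $1+o(1)$.

Let $i\ne j$. We have $Q_{ij}=Q'_{ij}$ unless $|Z_{x_i}(x_j,\sigma)|>\delta$ for some $\sigma$. This has probability at most $C\ell^{-21/20}/\lambda$, so the expected number of such exceptional pairs is $o(M)$. Moreover,

$$(Q'_{ij})^2\le\Big(\sum_\sigma\frac1{n_\sigma}\Big)\sum_\sigma n_\sigma r_{x_i}(x_j,\sigma)^2,\qquad\text{so}\qquad\mathbb E(Q'_{ij})^2\le\frac{(1+o(1))\gamma}{(1-3\varepsilon)\lambda}.$$

By Markov's inequality, some outcome has $o(M)$ exceptional pairs and also

$$\sum_{i\ne j}(Q'_{ij})^2\le\frac{(1+\varepsilon+o(1))M^2\gamma}{(1-3\varepsilon)\lambda}.$$

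Delete the indices that occur in exceptional pairs. For any square matrix, the squared trace is at most the rank times the sum of the squared entries. Applied to the remaining principal submatrix, this gives

$$\operatorname{rank}Q\ge(1-o(1))\left(\frac1M+\frac{(1+\varepsilon)\gamma}{(1-3\varepsilon)\lambda}\right)^{-1}\ge(1-o(1))\frac{c\lambda\ell}\Gamma ,$$

which contradicts (7).

*Step 3: construction of the tilts.* Fix a noisy point $x$ and omit the subscript. Put

$$\kappa^2=\frac{\ell}{\max\{\|r\|^2,\gamma\}}\le8\ell^2,\qquad
\Phi(t)=\begin{cases}\xi(\kappa^2t^2)&t\ge0,\\-\eta(\kappa^2t^2)&t<0.\end{cases}$$

Lemma 4.4 gives

$$\int H(1+\Phi(\pm r))\,d\nu\le\kappa^2\|r\|^2\le\ell,\qquad\sup|\Phi(\pm r)|\le C\ell^2,\qquad\|\Phi(\pm r)\|^2\le C\ell^3 . \tag{12}$$

In case iii), the first inequality uses symmetry. The exchange of classes preserves $\nu$, $E$ and $V$, and it changes the sign of $g$, hence of $r$. The contributions of $\xi$ and $\eta$ are therefore averaged.

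We claim that

$$T\stackrel{\triangle}{=}\int\big(\xi(\kappa^2r^2)+\eta(\kappa^2r^2)\big)|r|\,d\nu\ \ge\ \frac{1+\varepsilon}{1-3\varepsilon}.$$

If $\|r\|^2\ge\gamma$, then $T\ge\sqrt c\,\kappa\|r\|^2=\sqrt{c\ell}\,\|r\|$, and the claim follows.

Otherwise $\kappa^2\ge\ell^2$. Since $x$ is noisy, $|r|\ge\delta/2\ge\ell^{-1/4}/2$ on a set of measure at least $\ell^{-21/20}$. On that set $\xi(\kappa^2r^2)|r|\ge\ell^{11/10}/C$. Hence $T\ge\ell^{1/20}/C\to\infty$, and the claim again follows.

Put $\tau=(1+\varepsilon)/T\le1-3\varepsilon$, and define

$$F^\pm=\tau\Phi(\pm r),\qquad\theta^\pm=\pm\langle F^\pm,r\rangle=\int|F^\pm r|\,d\nu .$$

Then $\theta^\pm\ge0$ and $\theta^++\theta^-=1+\varepsilon$.

Let $f^\pm$ be obtained from $F^\pm-\Pi F^\pm$ by subtracting its mean on each class. Both operations are orthogonal projections, so $\|f^\pm\|\le\|F^\pm\|$. The subtracted means are at most $\|F^\pm\|/\sqrt{n_\sigma}$ in absolute value. With (10) and (12), this gives

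$$\sup|f^\pm-F^\pm|\le C\ell^{3/2}s^{-\varepsilon/8}. \tag{13}$$

In particular $f^\pm\ge-1+2\varepsilon$, and the first two conditions in (5) hold.

For the third condition, note that the derivative of $H(1+t)-t^2/2$ is bounded in absolute value by $Ct^2$ for $t\ge-1+2\varepsilon$. Using $\|f^\pm\|\le\|F^\pm\|$ and then the convexity of $H$, we obtain

$$\int H(1+f^\pm)\,d\nu\le\int H(1+F^\pm)\,d\nu+C\|F^\pm\|^2\sup|f^\pm-F^\pm|\le(1-3\varepsilon)\ell+o(1).$$

Thus $f^+$ and $f^-$ are tilts. Property (8) follows from (11), because the members of $\mathcal F$ have mean zero on each class. The symmetry asserted in case iii) holds by construction.

*Step 4: effect on the noise.* Since $g$ has mean zero on each class,

$$\langle f^\pm,g\rangle=\langle F^\pm-\Pi F^\pm,\tilde g\rangle=\langle F^\pm,r\rangle=\pm\theta^\pm .$$

This is the mean of $\sum_{\text{bulk}}g$ under $\mathbb P_{f^\pm}$.

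The functions $F^\pm$ vanish on $E$, and $g=r+v$ outside $E$. By (3), (10), (12) and (13), the variance of the sum is at most

$$\int(1+f^\pm)g^2d\nu\le2\delta_0+2\int|F^\pm|(r^2+v^2)\,d\nu\le2\delta_0+6\delta\theta^\pm+2\|F^\pm\|\,\|v\|\sup|v|=o(1).$$

It remains to undo the clipping. We have $Y(x)\ge\sum_{\text{bulk}}g$ unless some bulk point has $Z<-\delta$. At such a point either $\omega\in E$ or $r<0$. In both cases $F^+\le0$, so $f^+\le1$. By (3), the $\mathbb P_{f^+}$-probability that such a point occurs is at most $2\delta_0^{1/2}$.

Hence $Y(x)\ge\theta^+-o(1)$ with high probability under $\mathbb P_{f^+}$. In the same way, $Y(x)\le-\theta^-+o(1)$ with high probability under $\mathbb P_{f^-}$. Since $\theta^++\theta^-=1+\varepsilon$, property (9) holds with $\theta=\theta^+-\varepsilon/2$. $\square$

**Proof of Theorem 3.1** Suppose that (7) holds along a subsequence. We generate the sample in three stages.

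First draw the $2n$ test points $x_i$, one at a time and without labels. Start with $\mathcal F$ empty. Select $x_i$ if it belongs to the set given by Lemma 4.5 for the current family. In that case record $\theta_i$ and add $f_i^+,f_i^-$ to $\mathcal F$.

Each point is selected with conditional probability at least $\varepsilon$. With high probability, therefore, one of the sets $G_j$ contains at least $\varepsilon n/J$ selected points. For these points put

$$t_i=b(x_i)+\Delta(x_i)\theta_i,$$

and let $t$ be a median of the $t_i$.

Next assign a uniformly random half of the test points to $\mathcal A$, and the rest to $\mathcal B$. Let $\rho_i$ be the remainder in (4). The expected number of test points in $G$ with $|\rho_i|>\varepsilon/4$ is $o(n)$. Among the selected points in $G_j$ with $|\rho_i|\le\varepsilon/4$, define

$$I^+=\{i:\ x_i\text{ is in class }\mathcal B,\ t_i\ge t\},\qquad I^-=\{i:\ x_i\text{ is in class }\mathcal A,\ t_i\le t\}.$$

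The labels are independent of the selection, so with high probability both sets have at least $n/C$ elements.

Finally draw the bulk, which is independent of the first two stages. By (8) and (9), Lemma 4.3 applies to the family $(f_i^+)_{i\in I^+}$ and to the family $(f_i^-)_{i\in I^-}$. With high probability there are $i\in I^+$ and $i'\in I^-$ such that

$$Y(x_i)>\theta_i+\varepsilon/4,\qquad1+Y(x_{i'})<\theta_{i'}-\varepsilon/4 .$$

By (4),

$$S(x_i)-S(\bar x_j)>t_i\ge t\ge t_{i'}>S(x_{i'})-S(\bar x_j).$$

Thus a test point of $\mathcal B$ has a higher score than a test point of $\mathcal A$, contradicting (1).

Consequently (7) fails for all sufficiently late terms. Since $\Gamma\to1$ as $\varepsilon\to0$ and $\ell=(1-o(1))L$, the theorem follows. $\square$

## 5 Choosing the kernel

If $P$ is atomless, a measurable map can send it to the uniform distribution on any finite set. We may therefore prescribe a finite distribution for $\phi(x)$.

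The first construction is the sparse code used in Bloom filters [5] and sparse associative memories [2], [11]. The second is the usual code of independent signs. Both analyses are routine, and we include them to identify the constants.

**Proposition 5.1** *Let $P$ be atomless and let $L'=\ln\min\{k,1/\beta\}\to\infty$. There is a feature map of dimension $(c^*+o(1))\,mL'$ for which a sphere centered at $\mu_{\mathcal A}$ succeeds and encloses all of $\mathcal A$.*

**Proof** Put $u=u^*$ and

$$q=\lceil um\rceil,\qquad d=\left\lceil\frac{u\,(L'+\ln L')}{H(u)}\right\rceil .$$

Let $\phi(x)$ consist of $d$ independent blocks, each a uniformly distributed coordinate vector of $\mathbb R^q$. The dimension is $dq=(c^*+o(1))mL'$.

All images have the same norm. Thresholding the distance from $\mu_{\mathcal A}$ is therefore equivalent to thresholding

$$S(x)=\sum_{i=1}^m\phi(a_i)^T\phi(x).$$

Take the threshold $d-1/2$. Every point of $\mathcal A$ has score at least $d$. The score of a point of $\mathcal B$ is binomial with parameters $md$ and $1/q$, so

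$$\mathbb P(S(b_l)\ge d)\le u^{-d}\,\mathbb E\,u^{S(b_l)}\le e^{-dH(u)/u}\le e^{-L'}/L' .$$

If $\beta\ge1/k$, Markov's inequality bounds the probability of more than $\beta k$ errors by $1/L'$. If $\beta<1/k$, the probability of any error is at most $1/L'$. $\square$

**Proposition 5.2** *Let $P$ be atomless, let $\lambda=mk/(m+k)$, and let $L''=\ln\min\{\max\{m,k\},1/\beta\}\to\infty$. There is a feature map of dimension $(8+o(1))\lambda L''$ for which a sphere centered at $\mu_{\mathcal A}-\mu_{\mathcal B}$ succeeds.*

**Proof** Let $\phi(x)$ be uniform on $\{-1,1\}^N$, with $N=\lceil8\lambda(L''+\ln L'')\rceil$. The norms are again constant, so we may use the score $(\mu_{\mathcal A}-\mu_{\mathcal B})^T\phi(x)$.

A training point contributes $N/m$ or $-N/k$ to its own score, according to its class. The rest of its score is a weighted sum of independent signs, whose squared weights add up to at most $N/\lambda$. Place the threshold halfway between $-N/k$ and $N/m$. By Hoeffding's inequality, each point is misclassified with probability at most

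$$e^{-N/(8\lambda)}\le e^{-L''}/L''.$$

We conclude as in Proposition 5.1. $\square$

**Proof of Theorem 3.2** Under the hypothesis of i), $L'=(1+o(1))L$. Proposition 5.1 gives the upper bound, and Proposition 2.1 with Theorem 3.1 ii) gives the lower bound. If $m=o(k)$, then $mk/(m+k)=(1-o(1))m$, so Theorem 3.1 i) extends the lower bound to all additive rules.

In case ii), $L''=L$ and $\lambda=m/2$. The result follows from Propositions 2.1 and 5.2 and Theorem 3.1 iii). $\square$

**Remark.** The map of Proposition 5.1 has $O(\log k)$ nonzero coordinates per point. Given these coordinates, the barycenter and all distances are computed in $O(p\log p)$ arithmetic operations, where $p=\max\{m,k\}$. This is the same order as the computation of the radius in [3].

## 6 Comparison of the centers

Table 1 summarizes the results for exact separation, with high probability, of two random classes of size $m$. The distribution is atomless and, for the last row, supported on the real line.

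Table 1: **Least feature dimension, up to a factor $1+o(1)$, for $m=k$ and $\beta=0$**

| Center or rule | Dimension with the best kernel | Encoding |
|---|---|---|
| Barycenter of $\mathcal A$ | $c^*m\ln m\approx6.177\,m\ln m$ | Sparse blocks |
| Difference of the barycenters (Hebb's rule) | $4m\ln m$ | Independent signs |
| Arbitrary additive rule | Between $\frac{c^*}2m\ln m$ and $4m\ln m$ | Independent signs for the upper bound |
| Free center | At most $2m$ | Powers of one variable |

Thus no kernel removes the logarithmic loss caused by obtaining the center from fixed averages. The best kernel in $\mathbb R^N$ allows the barycenter of $\mathcal A$ to separate about $0.162\,N/\ln N$ points per class, whereas a free center handles a number linear in $N$.

The results have three limitations.

- Theorem 3.1 shows that the probability of success cannot tend to one below the stated dimension. It does not show that this probability tends to zero.
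- The best constant for arbitrary additive rules is not determined when $m$ and $k$ are comparable.
- Our bounds for the barycenter do not coincide when $\min\{k,1/\beta\}$ exceeds $m^{1+\alpha}$ for a fixed $\alpha>0$.
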